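\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[A logistic limit in multiple isotonic regression]{The pivot of multiple isotonic regression is logistic in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{multiple isotonic regression, confidence interval, growing dimension, Gumbel distribution, Gaussian process}

\begin{abstract}
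Deng, Han and Zhang showed that in $d$-variate isotonic regression, the error of the average $\hat f_n$ of the block max-min and min-max estimators $\hat f_n^{\mp}$, normalized by the size of a data-driven block, has a pivotal limit $\mathbb{L}_d$. They simulated its critical values for $d\le3$, where these decrease with $d$. We ask how the pivot behaves as the dimension grows. We prove that, for a universal constant $\kappa>0$,
\[
\frac{\sqrt d\,(\log d)^{3/2}}{2\kappa\,2^{d/2}}\;\mathbb{L}_d\rightsquigarrow\text{standard logistic}\qquad(d\to\infty).
\]
The critical values therefore have a closed asymptotic form and eventually grow exponentially. Each block estimator is displaced by about $d$ units and has Gumbel fluctuations of size $4/(d\log d)$. The two displacements cancel and the two fluctuations become independent, so averaging reduces the error by a factor of order $d^2\log d$. For a Gaussian lattice model in which $d$ grows slowly with $n$, we deduce that $d^2\log d\,(\hat f_n-f_0)/(\hat f_n^+-\hat f_n^-)$ is asymptotically standard logistic at the point of interest. This gives asymptotically exact confidence intervals that need neither simulation nor a variance estimate.
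\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}

Pointwise inference for a monotone function rests on non-Gaussian limit laws. How well these laws are understood depends strongly on the number of covariates.
\begin{itemize}
\item (\emph{One covariate}) The least squares estimator converges to Chernoff's distribution, which has an analytic description \cite{Gro89} and can be computed accurately \cite{GW01}. Tuning-free confidence intervals (CIs) follow from likelihood ratios \cite{BW01} or from the symmetry of the limit \cite{MSK23}.
\item (\emph{Several covariates}) For the block estimators of \cite{FLN20,DZ20}, Han and Zhang \cite{HZ20} expressed the limit as a sup-inf of a Gaussian field. Deng, Han and Zhang \cite{DHZ21} converted it into a pivot. Related limit theories exist for credible intervals \cite{WG23} and for additive models \cite{Ren26}. In all of these the dimension is fixed.
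\end{itemize}
For $d\ge2$, the available information on the pivot of \cite{DHZ21} consists of a tail bound with an unspecified dependence on $d$, and of simulations for $d=2,3$. This paper determines its law for large $d$.

We observe
\begin{align}\label{eq:model}
Y_i=f_0(X_i)+\xi_i,\qquad i=1,\dots,n,
\end{align}
where $f_0:[0,1]^d\to\R$ is nondecreasing in each coordinate and the errors are i.i.d.\ with mean $0$ and variance $\sigma^2$. Let $\bar Y|_{[u,v]}$ be the mean response in a block $[u,v]$ that contains design points. The block estimators and their average are
\[
\hat f_n^-(x_0)\equiv\max_{u\le x_0}\min_{v\ge x_0}\bar Y|_{[u,v]},\qquad
\hat f_n^+(x_0)\equiv\min_{v\ge x_0}\max_{u\le x_0}\bar Y|_{[u,v]},\qquad
\hat f_n\equiv\frac{\hat f_n^-+\hat f_n^+}{2}.
\]
Let $\hat u$ attain the outer maximum in $\hat f_n^-(x_0)$, let $\hat v$ attain the outer minimum in $\hat f_n^+(x_0)$, and let $n_{\hat u,\hat v}$ count the design points in $[\hat u,\hat v]$. When all partial derivatives of $f_0$ at $x_0$ are positive, \cite{DHZ21} proved that
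\begin{align}\label{eq:pivot}
\sqrt{n_{\hat u,\hat v}}\,\big(\hat f_n(x_0)-f_0(x_0)\big)\rightsquigarrow\sigma\,\mathbb{L}_d ,
\end{align}
where the law of $\mathbb{L}_d$ depends on $d$ alone. Their $95\%$ critical values for $d=1,2,3$ are $2.11$, $1.80$ and $1.63$. They also found that averaging gives only a small gain in mean squared error.

How does this sequence continue, and does $\mathbb{L}_d$ approach a familiar law? We have not seen the question raised. The first three values suggest a slow decrease, but Theorem \ref{thm:main} shows that the critical value at level $1-\delta$ satisfies
\[
c_\delta(d)\sim\frac{2\kappa\,2^{d/2}}{\sqrt d\,(\log d)^{3/2}}\cdot\log\frac{2-\delta}{\delta}.
\]
The last factor is a logistic quantile. It arises because the two block estimators become independent Gumbel variables of opposite signs. The theorem also shows that the gain from averaging is unbounded: the error of either block estimator is of order $d^2\log d$ times that of $\hat f_n$. Theorem \ref{thm:joint} transfers these facts to \eqref{eq:model} with $d$ and $n$ growing together, and yields a CI in which every constant is explicit.

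Gumbel limits are known for the max-min of a matrix with i.i.d.\ entries \cite{CT65,EMR18}, and for the maximum of standardized white noise over rectangles in fixed dimension \cite{Kab11}. Neither result applies here, since the inner infimum runs over a strongly correlated field of growing dimension and its upper tail is accessible only on the logarithmic scale. We control this infimum by the comparison that Guerra and Toninelli \cite{GT02} introduced for spin glasses. We treat the outer supremum by Poisson clumping \cite{Ald89}, with exponential weights in the spirit of \cite{SY00}. The Pr\'ekopa--Leindler inequality then turns logarithmic estimates into the sharp ratio asymptotics that a Gumbel limit requires.

Section \ref{sec:main} states the results. Section \ref{sec:num} compares the logistic law with the tables of \cite{DHZ21}. The proofs are in the appendices.

\subsection{Notation}

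We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, and $\|\cdot\|_p$ for $\ell_p$ norms of vectors. A box is a product of intervals, and $|R|$ is its volume. For a positive vector $g$, $|g|\equiv\prod_kg_k$. The letter $C$ denotes constants that do not depend on $d$. Limits are taken as $d\to\infty$ unless stated otherwise, and inequalities in the proofs are asserted for large $d$. A standard Gumbel variable has distribution function $\exp(-e^{-t})$. The standard logistic variable $\Lambda$ has distribution function $1/(1+e^{-t})$, and $\Lambda_\delta\equiv\log((2-\delta)/\delta)$ solves $\Prob(|\Lambda|>\Lambda_\delta)=\delta$.

\section{Limit theory in growing dimension}\label{sec:main}

\subsection{Review of the fixed-dimensional theory}

Let $W$ be Gaussian white noise on $\R^d$. For $g,h\in(0,\infty)^d$ put
\[
R(g,h)\equiv\prod_{k=1}^d[-g_k,h_k],\qquad
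\V(g,h)\equiv\frac{W(R(g,h))}{|R(g,h)|}+\sum_{k=1}^d(h_k-g_k),
\]
\[
\D_d^-\equiv\sup_g\inf_h\V(g,h),\qquad \D_d^+\equiv\inf_h\sup_g\V(g,h),\qquad \D_d\equiv\frac{\D_d^-+\D_d^+}2 .
\]
By \cite[Theorem 1]{DHZ21}, the outer supremum in $\D_d^-$ and the outer infimum in $\D_d^+$ are almost surely attained at unique points $g^*$ and $h^*$. The pivot is
\[
\mathbb{L}_d\equiv\mathbb{S}_d\,\D_d,\qquad \mathbb{S}_d\equiv|R(g^*,h^*)|^{1/2}.
\]
Fix $d$ and $x_0\in(0,1)^d$. Suppose that $f_0$ is $C^1$ near $x_0$ with positive partial derivatives, and that the design is either a balanced lattice containing $x_0$, or uniform and independent of the errors. Set
\[
\omega_n\equiv\Big\{\frac{\sigma^2}{n}\prod_{k=1}^d\frac{\partial_kf_0(x_0)}2\Big\}^{1/(d+2)}.
\]
By \cite{HZ20} and \cite[Appendix A]{DHZ21}, jointly as $n\to\infty$,
\begin{align}\label{eq:fixed}
\omega_n^{-1}\big(\hat f_n^\mp(x_0)-f_0(x_0)\big)\rightsquigarrow\D_d^\mp,\qquad
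\omega_n\sqrt{n_{\hat u,\hat v}}/\sigma\rightsquigarrow\mathbb{S}_d .
\end{align}

\subsection{The logistic limit}\label{sec:logistic}

We first define $\kappa$. Let $\mathbb{Z}_N$ be the centered Gaussian field on $[0,\infty)^N$ with covariance $\exp(-\|\tau-\tau'\|_1/(2N))$. For $\tau\in[0,\infty)^N$, let $O(\tau)$ be its orbit under permutations of the coordinates, and put
\[
\mathsf A(\tau)\equiv\frac1{\sqrt N}\,\E\max_{\tau'\in O(\tau)}\mathbb{Z}_N(\tau'),\qquad
p_\tau\equiv\frac1N\sum_{k=1}^N\one_{(0,\tau_k]}\in L^2(0,\infty).
\]
Let $\mathcal C$ be the closure in $L^2(0,\infty)\times\R$ of the set of pairs $(p_\tau,A)$ with $A\le\mathsf A(\tau)$, over all $N$ and $\tau$.

\begin{proposition}\label{prop:var}
The function $3\log A-\|p\|^2$ has a unique maximizer $(p_*,A_*)$ in $\mathcal C\cap\{A>0\}$. With $r\equiv\|p_*\|$ and $q(\tau)\equiv\langle p_*,p_\tau\rangle-r^2$, every $\tau$ satisfies
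\begin{align}\label{eq:support}
\mathsf A(\tau)\le A_*\big(1+2q(\tau)/3\big).
\end{align}
\end{proposition}

Put $\kappa\equiv A_*^2e^{-r^2/2}/9$ and $c_*\equiv\log(729/4)-2+2r^2-6\log A_*$.

\begin{theorem}\label{thm:main}
There are constants $\bar b_d=-d-\log d+2\log\log d+c_*+o(1)$ such that
\begin{align}\label{eq:gumbel}
\frac{d\log d}{4}\,\big(\D_d^--\bar b_d,\;-\D_d^+-\bar b_d\big)\rightsquigarrow(G_1,G_2),
\end{align}
where $G_1,G_2$ are independent standard Gumbel variables. Moreover,
\begin{align}\label{eq:volume}
\frac{\log d}{2^d\,d}\;\mathbb{S}_d^2\to_p\kappa^2 .
\end{align}
Consequently, with $\lambda_d\equiv2\kappa\,2^{d/2}d^{-1/2}(\log d)^{-3/2}$,
\[
\frac{d\log d}{2}\,\D_d\rightsquigarrow\Lambda,\qquad \mathbb{L}_d/\lambda_d\rightsquigarrow\Lambda .
\]
\end{theorem}

The following informal picture guides the proof. Regard $\D_d^-$ as a game in which one player chooses $g$ and the other replies with $h$. For a given volume $|g|$, the drift favors a cube. At a cost of $o(1)$, however, the first player can choose among roughly $d^{d/2}$ almost disjoint boxes $[-g,0]$, and so can find noise that lies $\sqrt{d\log d}$ standard deviations above zero. The second player dilutes this gain by enlarging the box by a factor of order $\log d$, and collects about $A_*\sqrt d$ standard deviations of negative noise in doing so. These effects balance at $|g|\sim\kappa^2d/\log d$. The best of many nearly independent candidates has Gumbel fluctuations. The game $\D_d^+$ is decided near the opposite orthant, which explains the independence. Finally, $R(g^*,h^*)$ joins one vertex from each game and so covers all $2^d$ orthants, which explains the factor $2^{d/2}$.

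\subsection{Confidence intervals}\label{sec:ci}

Let $c_\delta(d)$ and $c_\delta^{\mathrm{or}}(d)$ be $(1-\delta)$-quantiles of $|\mathbb{L}_d|$ and $|\D_d|$. The CI of \cite{DHZ21} is $[\hat f_n(x_0)\pm c_\delta(d)\hat\sigma/\sqrt{n_{\hat u,\hat v}}]$, with $\hat\sigma$ consistent. An oracle who knows $\omega_n$ would use $[\hat f_n(x_0)\pm c^{\mathrm{or}}_\delta(d)\,\omega_n]$. By \eqref{eq:fixed}, the ratio of the two lengths converges in law to $c_\delta(d)/(c_\delta^{\mathrm{or}}(d)\mathbb{S}_d)$ as $n\to\infty$. Since $|\Lambda|$ has a positive density, Theorem \ref{thm:main} gives the following.

\begin{corollary}
For every $\delta\in(0,1)$,
\[
c_\delta(d)\sim\lambda_d\Lambda_\delta,\qquad c_\delta^{\mathrm{or}}(d)\sim\frac{2\Lambda_\delta}{d\log d},\qquad
\frac{c_\delta(d)}{c_\delta^{\mathrm{or}}(d)\,\mathbb{S}_d}\to_p1 .
\]
Also, $\Prob(|\mathbb{L}_d|\le t_d)\to0$ whenever $t_d=o(\lambda_d)$.
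\end{corollary}

Thus a critical value carried over from low dimensions gives limiting coverage tending to zero. With the correct critical value, the CI matches the oracle length with constant one, whereas in fixed dimension it does so up to a random factor.

We now let $d$ grow with $n$.

\begin{assumption}\label{ass}
We have $d=d_n\to\infty$ and $d^2\log d=o(\log n)$. The number $n^{1/d}$ is an integer, the design is $\{n^{-1/d},2n^{-1/d},\dots,1\}^d$, and the errors are i.i.d.\ $\mathcal N(0,\sigma^2)$. For a fixed $C_0$, the point $x_0$ is a design point in $[1/C_0,1-1/C_0]^d$, the numbers $\sigma$ and $\partial_kf_0(x_0)$ lie in $[d^{-C_0},d^{C_0}]$, and the monotone function $f_0$ is $C^2$ with all second partial derivatives bounded by $d^{C_0}$.
\end{assumption}

\begin{theorem}\label{thm:joint}
Under Assumption \ref{ass}, $(\hat f_n^\mp(x_0)-f_0(x_0))/(d\,\omega_n)\to_p\mp1$, and
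\[
\frac{\sqrt{n_{\hat u,\hat v}}\,\big(\hat f_n(x_0)-f_0(x_0)\big)}{\sigma\lambda_d}\rightsquigarrow\Lambda,\qquad
d^2\log d\cdot\frac{\hat f_n(x_0)-f_0(x_0)}{\hat f_n^+(x_0)-\hat f_n^-(x_0)}\rightsquigarrow\Lambda .
\]
In particular, the interval
\begin{align}\label{eq:ci}
\Big[\hat f_n(x_0)\pm\frac{\hat f_n^+(x_0)-\hat f_n^-(x_0)}{d^2\log d}\,\log\frac{2-\delta}{\delta}\Big]
\end{align}
covers $f_0(x_0)$ with probability tending to $1-\delta$.
\end{theorem}

The gap between the two block estimators consistently estimates $2d\,\omega_n$. For this reason neither $\sigma$, nor the derivatives, nor $\kappa$ appears in \eqref{eq:ci}.

\begin{remark}
The proofs give no rate of convergence. Their error terms are at best of logarithmic order in $d$, so we do not recommend \eqref{eq:ci} for small $d$. We have not evaluated $\kappa$ numerically.
\end{remark}

\section{Comparison with simulated critical values}\label{sec:num}

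Tables 1--3 of \cite{DHZ21} report $c_\delta(d)$ for three test functions in each of the dimensions $d=1,2,3$. In Table \ref{tab} we average the three values and divide by $\Lambda_\delta$. A logistic law would give constant rows.

\begin{table}[h]
\begin{tabular}{|c||c|c|c|c|c|c|c|}
\hline
$\delta$&.01&.02&.05&.10&.15&.20&.50\\
\hline\hline
$d=1$&.574&.577&.576&.571&.565&.560&.537\\
$d=2$&.496&.495&.490&.483&.479&.473&.452\\
$d=3$&.446&.446&.444&.443&.440&.437&.428\\
\hline
\end{tabular}
\vspace{1ex}
\caption{The ratios $c_\delta(d)/\Lambda_\delta$, computed from \cite{DHZ21}.}\label{tab}
\end{table}

The ratio of the largest to the smallest entry in the three rows is $1.08$, $1.10$ and $1.04$. With normal quantiles in place of $\Lambda_\delta$ it would be $1.35$, $1.38$ and $1.31$. So the logistic shape already fits well for $d\le3$, although the scale has not yet started to grow. This is an empirical observation and does not follow from Theorem \ref{thm:main}.

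\appendix

\section{Proofs for Section \ref{sec:logistic}}

We use Dudley's entropy bound, Gaussian concentration and the Sudakov--Fernique inequality in their standard forms; see \cite[Chapter 2]{GN16}.

\subsection{Proof of Proposition \ref{prop:var}}

Let $\tau\oplus\tau'$ be the concatenation of vectors of lengths $N$ and $N'$. By convexity of $e^{-x}$, the covariance of $\sqrt{N+N'}\,\mathbb{Z}_{N+N'}$ is at most that of the independent sum $\sqrt N\,\mathbb{Z}_N+\sqrt{N'}\,\mathbb{Z}_{N'}$, and the variances agree. Sudakov--Fernique on $O(\tau)\times O(\tau')\subset O(\tau\oplus\tau')$ gives
\begin{align}\label{eq:super}
(N+N')\mathsf A(\tau\oplus\tau')\ge N\mathsf A(\tau)+N'\mathsf A(\tau').
\end{align}
The profile $p_{\tau\oplus\tau'}$ is the corresponding average of $p_\tau$ and $p_{\tau'}$. Concatenating $N'$ copies of $\tau$ and $N$ copies of $\tau'$ shows that $\mathcal C$ is closed under midpoints, so it is convex.

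By Cauchy--Schwarz, $N^{-1}\sum_k\log(1+\tau_k)=\int_0^\infty p_\tau(t)(1+t)^{-1}dt\le\|p_\tau\|$. The sum of $\prod_k(1+i_k)^{-2}$ over nonnegative integer vectors $i$ is at most $e^N$. Hence $O(\tau)$ is covered by at most $e^{N(1+2\|p_\tau\|)}$ unit cubes. On each cube $\E\sup\mathbb{Z}_N\le\sqrt N$, by comparison with $N^{-1/2}\sum_kB_k(\tau_k)$ for independent Brownian motions $B_k$. Concentration now gives $\mathsf A(\tau)\le1+(2+4\|p_\tau\|)^{1/2}$.

The superlevel sets of $3\log A-\|p\|^2$ in $\mathcal C$ are therefore bounded, closed and convex, hence weakly compact. Some are nonempty, since $\mathsf A((0,1))>0$. A maximizer thus exists, and it is unique by strict concavity. The derivative at $(p_*,A_*)$ in the direction of $(p_\tau,\mathsf A(\tau))$ is nonpositive, which is \eqref{eq:support}.\qed

\subsection{Preliminaries}

Put $z\equiv\sqrt{d\log d}$ and $\beta\equiv z^2/4$. Define
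\[
e^{L_d}\equiv\frac{\kappa^2d}{\log d},\qquad e^{s_d}\equiv\frac{9e^{r^2}\log d}{4A_*^2},\qquad b_d\equiv-d-L_d+s_d-2 .
\]
Then $b_d=-d-\log d+2\log\log d+c_*$, and
\begin{align}\label{eq:46}
z\,e^{-L_d/2-s_d+r^2/2}=4,\qquad A_*\sqrt d\,e^{-(L_d+s_d)/2}=6 .
\end{align}
An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $e^{-(10-o(1))z^2}$.

Let $\mathcal R$ be the class of boxes that contain $0$ and have all sides in $[d^{-3},d^3]$. Write $Z(R)\equiv W(R)/|R|^{1/2}$. As a limit of profiles, $p_*$ may be taken nonincreasing with values in $[0,1]$. Define $\varphi(t)$ to be $0$ for $t<-1$, $1$ for $-1\le t\le0$, and $p_*(d\cdot t)$ for $t>0$. For a box $Q=\prod_k[c_k-\ell_k,c_k]$ put
\[
\mu_Q(x)\equiv\prod_k\varphi\big((x_k-c_k)/\ell_k\big),\qquad e_Q\equiv\mu_Q/\|\mu_Q\| .
\]
Note that $\|\mu_Q\|^2=|Q|(1+r^2/d)^d\le|Q|e^{r^2}$.

Call a family $\{f_t\}\subset L^2(\R^d)$ \emph{regular} if it is indexed by a subset of $[-d^C,d^C]^{Cd}$ and $\|f_t-f_{t'}\|\le d^C\|t-t'\|_\infty^{1/2}$, with $C$ absolute. Regularity is preserved by taking subfamilies, by taking pairwise differences, and by multiplying with a fixed indicator.

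\begin{lemma}\label{lem:reg}
If $\{f_t\}$ is regular and $\sup_t\|f_t\|\le\eps$, where $d^{-20}\le\eps\le1$, then $\sup_t|W(f_t)|\le C\eps z$ w.o.p. The following families are regular:
\[
\Big\{\frac{\one_R}{|R|^{1/2}}\Big\}_{R\in\mathcal R},\qquad\{e_Q\}_{Q\in\mathcal R},\qquad
\Big\{\frac{|g|^{1/2}\one_{R(g,h)}}{|R(g,h)|}\Big\}_{g\in[1/2,2]^d,\,h\ge0}.
\]
\end{lemma}

\begin{proof}
The covering number at radius $u$ is at most $(d/u)^{Cd}$, so the first claim follows from Dudley's bound and concentration. Each listed function is a tensor product of univariate functions of norm at most $1$, so regularity can be checked in one coordinate. For indicators this is a direct computation, with the third family parametrized by $g_k$ and $1/(g_k+h_k)$. For $e_Q$, use $\|\varphi-\varphi(\cdot-t)\|^2\le2|t|$ for translations, and $\varphi(\cdot/c)\ge\varphi$, $c\ge1$, for dilations.
\end{proof}

In particular, w.o.p.
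\begin{align}\label{eq:crude}
|W(R(g,h))|/|R(g,h)|\le Cz/|g|^{1/2}\qquad\text{for all }g\in[1/2,2]^d,\ h\ge0,
\end{align}
and likewise with the roles of $g$ and $h$ exchanged.

For $g\in(0,d^2]^d$ let $\ell_k\equiv g_k\vee d^{-2}$ and $Q(g)\equiv\prod_k[-g_k,\ell_k-g_k]$. Put
\[
e_g\equiv e_{Q(g)},\quad\zeta(g)\equiv W(e_g),\quad l(g)\equiv\log|\ell|-L_d,\quad a(g)\equiv\sum_k(\ell_k-1-\log\ell_k).
\]
Thus $\sum_k\ell_k=d+L_d+l(g)+a(g)$. If $a(g)\le\log d$, then $\ell=g$. Define
\[
T(\eps)\equiv\{g:|l(g)|\le\eps,\ a(g)\le\eps\},\qquad H\equiv\{h\ge0:\|h\|_1\le\log^2d\},
\]
\[
\Phi(g)\equiv\inf_h\V(g,h),\qquad\Phi_H(g)\equiv\min_{h\in H}\V(g,h).
\]
By continuity, coordinates $h_k=0$ may be allowed in $\Phi$. We have $T(1/10)\subset[1/2,2]^d$, and on this set the bound in \eqref{eq:crude} is $O(\log d)$. Comparison with $h=0$ shows that
\begin{align}\label{eq:H}
\Phi=\Phi_H\ \text{ on }T(1/10)\quad\text{w.o.p.}
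\end{align}
Distances between vectors $g$ are always measured by $\rho(g,g')\equiv\sum_k|\log(g_k/g_k')|$.

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item If $g,g'\in[d^{-2},d^2]^d$, then $\|e_g-e_{g'}\|^2\le\rho(g,g')$. If $g,g'\in[1/2,2]^d$, then $0\le\langle e_g,e_{g'}\rangle\le e^{-\rho(g,g')/4}$.
\item A $(1/\log d)$-separated subset of $\{a\le\log d\}$ has at most $e^{(1/2+o(1))z^2}$ points, and at most $e^{o(z^2)}$ points in any ball of radius $3\log^4d$.
\item $T(C/\sqrt{\log d})$ contains a $(\log^2d)$-separated set of $e^{(1/2-o(1))z^2}$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A coordinate in which $g,g'$ have ratio $c\ge1$ contributes to $\langle e_g,e_{g'}\rangle$ the factor $c^{-1/2}\langle\varphi,\varphi(\cdot/c)\rangle/\|\varphi\|^2$. This factor is at least $c^{-1/2}$. By Cauchy--Schwarz on $(0,\infty)$ it is at most $c^{-1/2}(1+(\sqrt c-1)r^2/d)$, which is at most $c^{-1/4}$ when $c\le4$.

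(2) If $a(g)\le\log d$, then $|\log g_k|\le1+\log d$. The inequality $e^t-1-t\ge t^2/(2+|t|)$ then gives $\|\log g\|_1\le2\sqrt d\log d$. An $\ell_1$-ball of radius $\varrho$ contains at most $(1+2\varrho\log d)^d$ points that are $(1/\log d)$-separated.

(3) Take $\log g_k=L_d/d+y_k$, where $\|y\|_\infty\le1/z$ and $|\sum_ky_k|\le2/\sqrt{\log d}$. By Chebyshev's inequality these $y$ fill a volume of at least $(2/z)^d/2$. An $\ell_1$-ball of radius $\log^2d$ has volume at most $(2e\log^2d/d)^d$.
\end{proof}

\subsection{Bounds for the inner infimum}

The next two lemmas show that $\Phi(g)$ is governed to first order by the linear statistic $\zeta(g)$.

\begin{lemma}\label{lem:upper}
Fix $\theta,\eps>0$. W.o.p., every $g\in(0,d^2]^d$ with $\zeta(g)\le\theta z$ satisfies
\[
\Phi(g)\le b_d+2+2\log\theta-l(g)-(2/\theta-\eps)e^{-l(g)/2}-a(g)/2+\eps .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a family of replies.} Fix a small $\eps_0>0$ and a vector $\tau^0$ with $\|p_{\tau^0}-p_*\|\le\eps_0$ and $\mathsf A(\tau^0)\ge A_*-\eps_0$. Write $p=p_{\tau^0}$, and let $\bar\tau$ be the mean of the entries of $\tau^0$. Put $m\equiv\lfloor d^{1/4}\rfloor$ and $s\equiv s_d+2\log\theta$.

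Choose disjoint sets of coordinates $S_0,S_1,\dots,S_m$. The sets $S_1,\dots,S_m$ have size $m$. The size $N$ of $S_0$ is a multiple of the length of $\tau^0$, with $N/d\to1$. Let $O$ be the orbit of the vector in $[0,\infty)^{S_0}$ obtained by repeating $\tau^0$. By \eqref{eq:super}, $\E\max_O\mathbb{Z}_N\ge(A_*-\eps_0)\sqrt N$.

Let $Q=Q(g)$. All enlargements of $Q$ below keep the lower vertex $-g$ fixed. For $\tau\in O$, form $Q_\tau$ by multiplying side $k$ by $e^{\tau_k/N}$ for each $k\in S_0$. Form $Q_{\tau,j}$ by further multiplying each side in $S_j$ by $e^{(s-\bar\tau)/m}$. Then $Q_{\tau,j}\in\mathcal R$ and $|Q_{\tau,j}|=e^s|Q|$.

\emph{Step 2: the noise.} We can write $Q_\tau=B_\tau\times E_0$ and $Q_{\tau,j}\setminus Q_\tau=B_\tau\times E_j$. Here $B_\tau\subset\R^{S_0}$, and $E_0,\dots,E_m$ are disjoint and do not depend on $\tau$. Hence
\[
Z(Q_{\tau,j})=e^{-s/2}W(Q_\tau)/|Q|^{1/2}+(1-e^{\bar\tau-s})^{1/2}\,\mathbb{Z}^{(j)}(\tau),
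\]
where the $\mathbb{Z}^{(j)}$ are independent copies of $\mathbb{Z}_N$, independent of $(W(Q_\tau))_{\tau\in O}$.

Let $\bar\mu_Q$ be the average of $\one_{Q_\tau}$ over $\tau\in O$. Condition on $(W(Q_\tau))_\tau$ and consider $m^{-1}\sum_j\min_\tau Z(Q_{\tau,j})$. We bound its mean by evaluating the $j$th term at the minimizer of $\mathbb{Z}^{(j)}$, which is uniform on $O$. The average is also an $m^{-1/2}$-Lipschitz function of standard Gaussian variables. Thus, with probability at least $1-e^{-\eps_0^2md/2}$,
\begin{align}\label{eq:reply}
\min_{\tau,j}Z(Q_{\tau,j})\le e^{-s/2}W(\bar\mu_Q)/|Q|^{1/2}-(A_*-3\eps_0)\sqrt d .
\end{align}
Since $md/z^2\to\infty$, this holds w.o.p.\ at all $e^{O(z^2)}$ points $g$ of a grid of mesh $d^{-C}$. By Lemma \ref{lem:reg} it then holds w.o.p.\ for all $g\in(0,d^2]^d$, with $4\eps_0$ in place of $3\eps_0$.

We next replace $\bar\mu_Q$ by $\mu_Q$. Let $\psi(t)\equiv\int_0^tp_*$, and let $\tau,\tau'$ be independent and uniform on $O$. The following ratios do not depend on $Q$:
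\begin{align*}
\|\bar\mu_Q\|^2/|Q|&=\E\exp\Big(N^{-1}\sum_k\tau_k\wedge\tau_k'\Big)\to e^{\|p\|^2},\\
\langle\bar\mu_Q,\mu_Q\rangle/|Q|&=\prod_{k\in S_0}\Big(1+d^{-1}\psi\big(d(e^{\tau_k/N}-1)\big)\Big)\to e^{\langle p,p_*\rangle}.
\end{align*}
The first limit holds because the exponent is bounded and converges in probability. So $\|\bar\mu_Q-\mu_Q\|^2\le C\eps_0|Q|$. By Lemma \ref{lem:reg}, w.o.p.\ the inequality $\zeta(g)\le\theta z$ implies $W(\bar\mu_Q)/|Q|^{1/2}\le(e^{r^2/2}\theta+C\sqrt{\eps_0})z$. Insert this in \eqref{eq:reply} and use \eqref{eq:46}. Some box $R=Q_{\tau,j}$ then satisfies
\begin{align}\label{eq:noise}
W(R)/|R|\le e^{-l(g)/2}\big(4/\theta-6/\theta+C_\theta\sqrt{\eps_0}\big).
\end{align}

\emph{Step 3: the drift.} Write $R=R(g,h)$. Its sides are $\ell_ke^{y_k}$, where $\sum_ky_k=s$ and $0\le y_k\le s/m$. With $a_k\equiv\ell_k-1-\log\ell_k$ we have
\[
\ell_k\le1+\sqrt{2a_k}+2a_k\le1+m^{-1/2}+3m^{1/2}a_k .
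\]
Since $s=O(\log\log d)$, it follows that $\sum_k\ell_k(e^{y_k}-1)\le s+a(g)/2+o(1)$. Therefore
\[
\sum_k(h_k-g_k)=\sum_k\ell_ke^{y_k}-2\sum_kg_k\le-d-L_d-l(g)+s-a(g)/2+o(1).
\]
Add \eqref{eq:noise} and choose $\eps_0$ small.
\end{proof}

For the lower bound define
\[
\Psi(t)\equiv\inf_{u\in\R}\big\{2+u-(2+2u-t)e^{-u/2}\big\}.
\]
The expression in braces tends to $\infty$ as $|u|\to\infty$, locally uniformly in $t$. At $t=0$ its derivative is $1-(1-u)e^{-u/2}$, so $u=0$ is its only minimizer. Hence $\Psi(0)=0$ and $\Psi'(0)=1$.

\begin{lemma}\label{lem:lower}
Fix $t\in\R$ and sequences $\epsilon_d,\eta_d\to0$. For each $g^0\in T(\epsilon_d)$ there is an event $E(g^0)$ of probability $1-o(1)$, independent of $\zeta(g^0)$, such that on $E(g^0)\cap\{\zeta(g^0)\ge e^{t/4}z\}$,
\[
\Phi_H(g)\ge b_d+\Psi(t)-o(1)\quad\text{for all }g\in T(\epsilon_d)\text{ with }\rho(g,g^0)\le\eta_d .
\]
Both $o(1)$ terms are deterministic and uniform in $g^0$.
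\end{lemma}

\begin{proof}
Parametrize $R=R(g,h)$ by $g$ and $\tau_k\equiv d\log(1+h_k/g_k)$, and write $Z(g,\tau)\equiv Z(R)$. For fixed $g$ this is a copy of $\mathbb{Z}_d$. Put $s\equiv\|\tau\|_1/d$, so that $|R|=e^s|g|$. It suffices to consider those $\tau$ with $\sum_k(e^{\tau_k/d}-1)\le2\log^2d$. For these, $s\le2\log^2d$.

\emph{Step 1: the residual noise.} The correlation of $Z(g,\tau)$ and $Z(g',\tau')$ is at least $\exp(-\rho(g,g')/2-\|\tau-\tau'\|_1/(2d))$. So the increments of $Z$ are dominated in $L^2$ by those of $\mathbb{Z}_d(\tau)+\sum_kB_k(\log(g_k/g^0_k))$, where the $B_k$ are independent two-sided Brownian motions. For every $c>0$,
\[
\E\sup_{\|y\|_1\le\eta_d}\sum_kB_k(y_k)\le c\eta_d+d\,\E\sup_{x\in\R}\big(B_1(x)-c|x|\big)\le c\eta_d+d/c .
\]
By Sudakov--Fernique, the expected supremum of $-Z$ over the admissible $g$ and one orbit $O(\tau)$ is at most $\sqrt d\,(\mathsf A(\tau)+2\sqrt{\eta_d})$.

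Round each $\tau_k$ down to a multiple of $d^{-1/2}$. This does not increase $q(\tau)$, and by Lemma \ref{lem:reg} it changes $Z$ by at most $Cd^{-1/4}z=o(\sqrt d)$ w.o.p. The orbits of rounded vectors correspond to partitions of integers not exceeding $2d^{3/2}\log^2d$. An integer $K$ has at most $e^{C\sqrt K}$ partitions, so there are $e^{o(d)}$ such orbits. By concentration, a union bound and \eqref{eq:support}, with probability $1-o(1)$,
\begin{align}\label{eq:resid}
Z(g,\tau)\ge-A_*\sqrt d\,\big(1+2q(\tau)/3+o(1)\big)\quad\text{for all admissible }g,\tau .
\end{align}
Replacing $W$ by $W^\perp\equiv W-\zeta(g^0)e_{g^0}$ changes $Z$ by at most $|\zeta(g^0)|=O_P(1)$. Let $E(g^0)$ be the event that \eqref{eq:resid} holds for $W^\perp$, with a slightly larger $o(1)$. It is independent of $\zeta(g^0)$.

\emph{Step 2: the component along $e_{g^0}$.} Since $\varphi(\cdot/c)\ge\varphi$ for $c\ge1$, and $dh_k/g_k\ge\tau_k$,
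\[
\int_{-g_k}^{h_k}\varphi(x/g_k^0)\,dx\ge(g_k\wedge g_k^0)\big(1+\psi(\tau_k)/d\big).
\]
Moreover $\sum_k\psi(\tau_k)/d=r^2+q(\tau)$, and $\sum_k\psi(\tau_k)^2/d^2\le r^2s/d=o(1)$ by Cauchy--Schwarz. Hence
\[
\langle e_{g^0},\one_R\rangle\ge\exp\big(L_d/2+r^2/2+q(\tau)-o(1)\big).
\]

\emph{Step 3: conclusion.} Write $u=s-s_d$, $q=q(\tau)$ and $l=l(g)=o(1)$. On the event in the lemma, Steps 1 and 2 and \eqref{eq:46} give
\begin{align*}
W(R)/|R|&\ge e^{-l/2}e^{-u/2}\big[4e^{t/4+q-u/2-o(1)}-6-4q-o(1)\big]\\
&\ge-e^{-l/2}e^{-u/2}\big[2+2u-t+o(1)\big],
\end{align*}
where the second line uses $e^x\ge1+x$. The same inequality gives $\sum_k(g_k+h_k)\ge d+\log|R|$. Thus
\[
\sum_k(h_k-g_k)\ge-d-L_d-l+s-2a(g)=b_d+2+u-o(1).
\]
Add the two bounds and minimize over $u$. This proves the lemma, because $\inf_u\{2+u-c(2+2u-t')e^{-u/2}\}$ is continuous at $(c,t')=(1,t)$.
\end{proof}

\begin{lemma}\label{lem:local}
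We have $\D_d^-=b_d+o_P(1)$. For every $\eps>0$ there is $c>0$ such that $\sup_{g\notin T(\eps)}\Phi(g)\le b_d-c$ with probability tending to one.
\end{lemma}

\begin{proof}
If $g\notin(0,d^2]^d$, take $h=(1,\dots,1)$. By \eqref{eq:crude}, w.o.p.\ all such $g$ satisfy $\Phi(g)\le Cz+d-d^2$. Next, $\sup_g\zeta(g)\le Cz$ w.o.p., so Lemma \ref{lem:upper} gives $\Phi\le b_d+C-a/2$ on $(0,d^2]^d$. This disposes of the set $\{a>\log d\}$.

On $\{a\le\log d\}$ take a maximal $(1/\log d)$-separated set. Lemmas \ref{lem:reg} and \ref{lem:geom} and a union bound give $\zeta\le(1+o_P(1))z$ uniformly on $\{a\le\log d\}$. Let $\Pi(x)\equiv x+2e^{-x/2}-2$. This convex function vanishes only at $0$, where it is minimal, and $e^{-x/2}\le C(1+\Pi(x))$. Lemma \ref{lem:upper} with $\theta=1+\eps$ and $\eps\downarrow0$ yields
\[
\Phi(g)\le b_d-\big(\Pi(l(g))+a(g)\big)/2+o_P(1)\quad\text{uniformly on }\{a\le\log d\}.
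\]
This proves the second claim and the upper bound in the first.

For the lower bound fix $t<0$. Let $K$ count the points $g$ of the set in Lemma \ref{lem:geom}(3) with $\zeta(g)\ge e^{t/4}z$. Then $\E K\to\infty$. The pairwise correlations lie in $[0,e^{-\log^2d/4}]$ and so are $o(z^{-2})$. Joint exceedance probabilities therefore factorize up to a uniform factor $1+o(1)$, and $K/\E K\to_p1$. The expected number of counted points at which $E(g)$ fails is $o(\E K)$. By Lemma \ref{lem:lower} and \eqref{eq:H}, $\D_d^-\ge b_d+\Psi(t)-o(1)$ with probability tending to one. Let $t\uparrow0$.
\end{proof}

\subsection{The intensity of high values}

By Lemma \ref{lem:local} and \eqref{eq:H}, we can choose $\epsilon_d\to0$, with $\epsilon_d\ge1/\log d$, so that for $T\equiv T(\epsilon_d)$ and $D\equiv\max_T\Phi_H$,
\begin{align}\label{eq:D}
\Prob\big(g^*\in T,\ \ \D_d^-=D,\ \ |D-b_d|\le\epsilon_d\big)\to1 .
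\end{align}
Let $F$ be the distribution function of $D$, and let $x_d\equiv b_d-2\epsilon_d$. Let $\mathcal N$ be a maximal $(1/\log d)$-separated subset of $T$.

For fixed $\theta<1$ we have $2+2\log\theta-2/\theta<0$. By Lemma \ref{lem:upper} and \eqref{eq:H}, w.o.p.\ every $g\in T$ with $\Phi_H(g)\ge x_d$ has $\zeta(g)>\theta z$. Moving to the nearest point of $\mathcal N$ changes $\zeta$ by at most $Cz/\sqrt{\log d}$ w.o.p. A diagonal argument thus gives $\eta=\eta_d\to0$, with $\eta^5\ge1/\log d$, for which the following hold.
\begin{itemize}
\item[(P1)] $\#\mathcal N\le e^{(1/2+\eta^5)z^2}$, and every ball of radius $3\log^4d$ contains at most $e^{\eta^5z^2}$ points of $\mathcal N$.
\item[(P2)] W.o.p., every $g\in T$ with $\Phi_H(g)\ge x_d$ is within distance $\eta$ of some $i\in\mathcal N$ with $\zeta(i)\ge(1-\eta^5)z$. We call such an $i$ \emph{very high}.
\end{itemize}
Consequently, for every $j\in\mathcal N$,
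\begin{align}\label{eq:ball}
\Prob\big(\Phi_H(g)\ge x_d\text{ for some }g\in T\text{ with }\rho(g,j)\le\log^4d\big)\le e^{-(1/2-3\eta^5)z^2}.
\end{align}
For $j\in\mathcal N$ define a local maximum, a distant maximum and a weight:
\[
M_j\equiv\max_{\substack{g\in T\\ \rho(g,j)\le2\eta}}\Phi_H(g),\qquad
D_j\equiv\sup_{\substack{g\in T\\ \rho(g,j)>\log^4d}}\Phi_H(g),\qquad
w_j\equiv\frac{e^{\eta^2z\zeta(j)}}{\sum_{i\in\mathcal N:\rho(i,j)\le1}e^{\eta^2z\zeta(i)}} .
\]
The function $\nu(x)\equiv\sum_{j\in\mathcal N}\E[w_j\one\{M_j>x\}]$ plays the role of the expected number of clusters above level $x$.

\begin{lemma}\label{lem:poisson}
Let $\Delta\equiv d^{-9}$. Uniformly in $x_d\le x<y\le\infty$,
\begin{align*}
F(y)-F(x)&\ge(1-o(1))F(x-\Delta)\big[\nu(x+\Delta)-\nu(y-\Delta)\big]-o(1),\\
F(y)-F(x)&\le\big(F(y+\Delta)+o(1)\big)\big[\nu(x-\Delta)-\nu(y+\Delta)\big]+o(1).
\end{align*}
\end{lemma}

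\begin{proof}
\emph{Step 1: two first-moment bounds.} Call $j\in\mathcal N$ \emph{high} if $\zeta(j)\ge(1-2\eta^2)z$. Call a pair of high points \emph{bad} if their distance lies in $(\eta,3\log^4d]$. By Lemma \ref{lem:geom}(1), applied to the variance of $\zeta(i)+\zeta(j)$, a given pair is bad with probability at most
\[
\exp\big(-(1-2\eta^2)^2z^2/(1+e^{-\eta/4})\big)\le e^{-(1/2+\eta/20)z^2}.
\]
By (P1), the expected number of bad pairs is $o(1)$.

On the event in (P2), if $M_j\ge x_d$ and $j$ is not high, then $w_j\le e^{-\eta^4z^2}$, because the denominator contains a very high point. By (P1) and \eqref{eq:ball},
\begin{align}\label{eq:low}
\sum_j\E\big[w_j\one\{M_j\ge x_d,\ j\text{ not high}\}\big]\le e^{(4\eta^5-\eta^4)z^2}+o(1)=o(1).
\end{align}

\emph{Step 2: the top cluster has weight one.} Let $J\equiv(x,y]$. We claim that
\begin{align}
\Prob(D\in J)&\ge\sum_j\E\big[w_j\one\{M_j\in J,\ D_j\le x\}\big]-o(1),\label{eq:c1}\\
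\Prob(D\in J)&\le(1+o(1))\sum_j\E\big[w_j\one\{M_j\in J,\ D_j\le y\}\big]+o(1).\label{eq:c2}
\end{align}
We may work on the event in (P2), since its complement has probability $o(1/\#\mathcal N)$. Let $g^\circ$ maximize $\Phi_H$ on $T$. When $D\ge x_d$, let $i$ be a very high point within distance $\eta$ of $g^\circ$.

For \eqref{eq:c1}, Step 1 lets us discard every $j$ that is not high or belongs to a bad pair. Suppose a remaining $j$ has $M_j\in J$ and $D_j\le x$. Then $\rho(g^\circ,j)\le\log^4d$. As $(i,j)$ is not bad, $\rho(i,j)\le\eta$. So $\rho(g^\circ,j)\le2\eta$ and $D=M_j\in J$. All such $j$ are within distance $4\eta\le1$ of each other, so their weights sum to at most $1$.

For \eqref{eq:c2}, suppose that $D\in J$ and that no pair is bad. Let $I$ be the set of high points within distance $\eta$ of $i$. Each $j\in I$ has $M_j=D$ and $D_j\le y$. Every high point in the denominator of $w_j$ belongs to $I$, and the other points contribute at most $e^{(\eta^5-\eta^4)z^2}e^{\eta^2z\zeta(i)}$ in total. Hence $\sum_{j\in I}w_j\ge1-o(1)$.

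\emph{Step 3: decoupling.} Let $\Omega_j$ be the set of points of $\R^d$ whose $k$th coordinate lies outside $[-j_k,0]$ for at most $\log^3d$ values of $k$. Take $g\in T$, $h\in H$ and a uniform point of $R=R(g,h)$. Its number of such coordinates is a sum of independent Bernoulli variables, with mean $\sum_k\{1-(g_k\wedge j_k)/(g_k+h_k)\}$.

If $\rho(g,j)\le1$, this mean is at most $2\log^2d+1$. If $\rho(g,j)>\log^4d$, it is at least
\[
\frac12\sum_k\big(\log(g_k/j_k)\big)_+=\frac{\rho(g,j)+l(g)-l(j)}4\ge\frac{\log^4d}5 .
\]
By Chernoff's bound, $|R\setminus\Omega_j|\le d^{-40}|R|$ in the first case, and $|R\cap\Omega_j|\le d^{-40}|R|$ in the second. For a point with density $e_i^2$, where $\rho(i,j)\le1$, the mean is at most $r^2+1$, so $\|e_i\one_{\Omega_j^c}\|\le d^{-20}$.

Compute $M_j',w_j'$ from the restriction of $W$ to $\Omega_j$, and $D_j'$ from its restriction to $\Omega_j^c$. Then $(M_j',w_j')$ is independent of $D_j'$. By Lemma \ref{lem:reg}, w.o.p.\ $|M_j-M_j'|\le d^{-10}$, $|D_j-D_j'|\le d^{-10}$ and $w_j'/w_j=1+o(1)$. In \eqref{eq:c1} and \eqref{eq:c2}, pass to the primed variables, factorize, and pass back. It remains to note that $\Prob(D_j\le\cdot)\ge F$ everywhere, and that $\Prob(D_j\le\cdot)\le F+o(1)$ on $[x_d,\infty]$ by \eqref{eq:ball}.
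\end{proof}

We need the following form of the Pr\'ekopa--Leindler inequality. Let $X$ be a Gaussian element of a separable Banach space, and let $\alpha\in(0,1)$. If bounded Borel functions $\chi,\chi_0,\chi_1\ge0$ satisfy $\chi((1-\alpha)x+\alpha x')\ge\chi_0(x)^{1-\alpha}\chi_1(x')^\alpha$ for all $x,x'$, then
\begin{align}\label{eq:PL}
\E\chi(X)\ge\big(\E\chi_0(X)\big)^{1-\alpha}\big(\E\chi_1(X)\big)^\alpha .
\end{align}
It follows from the log-concavity of Gaussian measures \cite{Bor74} and the one-dimensional inequality, applied to $t\mapsto e^t\Prob(\chi(X)>e^t)$ and its two analogues.

\begin{lemma}\label{lem:exp}
For fixed $t\in\R$, uniformly in $|x-b_d|\le2\epsilon_d$,
\[
\nu(x+t/\beta)\ge\big(e^{-t}-o(1)\big)\nu(x)-o(1).
\]
\end{lemma}

\begin{proof}
Assume $t\ne0$, and fix a small $t_0$ of the same sign as $t$. Let $X$ consist of $(W(R(g,h)))_{(g,h)\in T\times H}$ and $(\zeta(i))_{i\in\mathcal N}$. For each $g$, $\Phi_H(g)$ is a minimum of affine functions of $X$, so it is concave in $X$. The event $U\equiv\{\max_{\mathcal N}|\zeta|\le Cz\}$ holds w.o.p.

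By Lemma \ref{lem:lower} there is a level $y=b_d+\Psi(t_0)-o(1)$ such that the event
\[
\Gamma_j\equiv U\cap\{\Phi_H(g)\ge y\text{ for all }g\in T\text{ with }\rho(g,j)\le2\eta\}
\]
has probability at least $\exp(-(e^{t_0/2}+o(1))z^2/2)$, uniformly in $j$. Define $\alpha$ by $(1-\alpha)x+\alpha y=x+t/\beta$. Then $\alpha>0$ and $\alpha z^2\to4t/\Psi(t_0)$.

Put $\chi_0\equiv w_j\one\{M_j>x\}\one_U$ and $\chi_1\equiv\one_{\Gamma_j}$. Suppose $\chi_0(X_0)>0$ and $\chi_1(X_1)=1$, and let $X_\alpha\equiv(1-\alpha)X_0+\alpha X_1$. Concavity at a point $g$ attaining $M_j(X_0)$ gives $M_j(X_\alpha)>x+t/\beta$. On $U$ we also have
\[
\big|\log\big(w_j(X_\alpha)/w_j(X_0)\big)\big|\le C\alpha\eta^2z^2=o(1),\qquad
\alpha|\log w_j(X_0)|\le C\alpha\eta^2z^2=o(1).
\]
So \eqref{eq:PL} applies with $\chi=(1+o(1))w_j\one\{M_j>x+t/\beta\}$. By \eqref{eq:ball}, $\E\chi_0\le e^{-(1/2-o(1))z^2}$. Therefore
\[
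\E\big[w_j\one\{M_j>x+t/\beta\}\big]\ge\E\chi_0\cdot\exp\Big(-\frac{2t(e^{t_0/2}-1)}{\Psi(t_0)}-o(1)\Big).
\]
Sum over $j$, which turns $\E\chi_0$ into $\nu(x)-o(1)$. As $t_0\to0$, the fraction tends to $t$, since $\Psi'(0)=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Marginal law.} Let $m_d$ be a median of $D$. By \eqref{eq:D}, $|m_d-b_d|\le\epsilon_d$. Lemma \ref{lem:poisson} with $y=\infty$ and $x=m_d\pm\Delta$ gives
\[
\nu(m_d+2\Delta)\le2+o(1),\qquad\nu(m_d-2\Delta)\ge1/2-o(1).
\]
Since $\nu$ is nonincreasing and $\beta\Delta\to0$, Lemma \ref{lem:exp} shows that $\nu(m_d)$ is bounded away from $0$ and $\infty$. Applying that lemma with both $t$ and $-t$ gives $\nu(m_d+t/\beta)=e^{-t}\nu(m_d)+o(1)$. By monotonicity this is locally uniform in $t$. Set $\bar b_d\equiv m_d+\beta^{-1}\log\nu(m_d)=b_d+o(1)$. Then $\nu(\bar b_d+t/\beta)\to e^{-t}$ locally uniformly.

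Let $G$ be any subsequential vague limit of $t\mapsto F(\bar b_d+t/\beta)$. By Lemma \ref{lem:poisson}, at continuity points $t<t'$,
\[
G(t)(e^{-t}-e^{-t'})\le G(t')-G(t)\le G(t')(e^{-t}-e^{-t'}),\qquad1-G(t)\le e^{-t}.
\]
Thus $G$ is continuous, $G'(t)=e^{-t}G(t)$ and $G(\infty)=1$. So $G(t)=\exp(-e^{-t})$, and $\beta(\D_d^--\bar b_d)$ converges to a standard Gumbel variable.

\emph{Independence.} Let $\Omega$ be the set of points with fewer than $d/2$ positive coordinates. For $g\in T$ and $h\in H$, a uniform point of $R(g,h)$ has on average at most $2\log^2d$ positive coordinates. As in Step 3 of Lemma \ref{lem:poisson}, $D$ is w.o.p.\ within $d^{-10}$ of a function of the noise on $\Omega$.

Replacing $W(B)$ by $-W(-B)$ preserves the law of $W$ and turns $\V(g,h)$ into $-\V(h,g)$. It therefore turns $(\D_d^-,g^*)$ into $(-\D_d^+,h^*)$. So $-\D_d^+$ has the law of $\D_d^-$, and with probability tending to one it is within $d^{-10}$ of a function of the noise on $-\Omega$. Since $\Omega\cap(-\Omega)$ is a null set, \eqref{eq:gumbel} follows.

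\emph{Volume.} By \eqref{eq:D} and the same symmetry, $g^*,h^*\in T$ with probability tending to one. We have
\[
\mathbb{S}_d^2=2^d\,|g^*|^{1/2}|h^*|^{1/2}\prod_k\cosh\big(\tfrac12\log(g_k^*/h_k^*)\big).
\]
The logarithm of the last product lies between $0$ and $C(a(g^*)+a(h^*))=o(1)$. So $\mathbb{S}_d^2=(1+o_P(1))2^de^{L_d}$, which is \eqref{eq:volume}. Finally, $2\beta\D_d\rightsquigarrow G_1-G_2$, which is standard logistic, and $\lambda_d=2^{d/2}e^{L_d/2}/(2\beta)$.\qed

\section{Proofs for Section \ref{sec:ci}}

\subsection{Proof of Theorem \ref{thm:joint}}

Surround each design point by the cube of side $n^{-1/d}$ centered at it. Move $x_0$ to the origin and divide coordinate $k$ by $\gamma_k\equiv2\omega_n/\partial_kf_0(x_0)$. The rescaled cells have volume $\omega_n^2/\sigma^2$, so we may realize $\xi_i$ as $\sigma^2/\omega_n$ times the white noise of the $i$th cell. Blocks become boxes $R(g,h)$ with $g,h$ on a grid, and such a box contains $\sigma^2\omega_n^{-2}|R(g,h)|$ design points.

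By Assumption \ref{ass}, $\omega_n$ and the $\gamma_k$ equal $d^{O(1)}n^{-1/(d+2)}$, and the mesh of the grid equals $d^{O(1)}n^{-2/(d(d+2))}$. All of these are smaller than any negative power of $d$. In particular, the rescaled domain contains $[-d^3,d^3]^d$. We have
\[
\omega_n^{-1}\big(\bar Y|_{[u,v]}-f_0(x_0)\big)=\frac{W(R(g,h))}{|R(g,h)|}+B_n(g,h),
\]
where $B_n$ is deterministic. Since $f_0$ is monotone, $B_n$ is nonincreasing in $g$ and nondecreasing in $h$. By Taylor's theorem, $|B_n(g,h)-\sum_k(h_k-g_k)|\le d^{-20}$ when all coordinates of $g$ and $h$ are at most $d^3$. Let $\Phi_n(g)$ be the minimum of the displayed quantity over grid points $h$. We make two comparisons with $\Phi$.

First, let $g\in T(1/10)$. By \eqref{eq:crude} and the monotonicity of $B_n$, the minima defining $\Phi(g)$ and $\Phi_n(g)$ are w.o.p.\ attained where $\|h\|_1\le C\log d$. By Lemma \ref{lem:reg}, w.o.p.
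\begin{align}\label{eq:grid}
|\Phi_n(g)-\Phi(g')|\le d^{-10}
\end{align}
whenever $g,g'\in T(1/10)$, $g$ is a grid point, and $\|g-g'\|_\infty$ is at most the mesh. Rounding $g^*$ to the grid gives $\max\Phi_n\ge\D_d^--d^{-10}$ with probability tending to one.

Second, Lemma \ref{lem:upper} holds for $\Phi_n$. Indeed, the reply built in its proof has sides in $[d^{-2},2d^2]$. Rounding $h$ up to the grid changes $Z(R)$ by at most $1$ w.o.p., the volume by a factor $1+o(1)$, and the drift by $o(1)$. These errors are absorbed in $\eps$. If $g\notin(0,d^2]^d$, choose a grid point $h\in[1,2]^d$. Then \eqref{eq:crude} and the monotonicity of $B_n$ give $\Phi_n(g)\le Cz+3d-d^2$. Hence the proof of the second claim of Lemma \ref{lem:local} applies to $\Phi_n$.

It follows that every maximizer $\hat g$ of $\Phi_n$ has $|l(\hat g)|+a(\hat g)=o_P(1)$. By \eqref{eq:grid}, $|\max\Phi_n-\D_d^-|\le d^{-10}$ with probability tending to one. The reflected argument treats $\hat f_n^+$, and the volume computation in the proof of Theorem \ref{thm:main} applies to the two optimal vertices. We obtain
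\[
\omega_n^{-1}\big(\hat f_n^\mp(x_0)-f_0(x_0)\big)=\D_d^\mp+O_P(d^{-10}),\qquad
\omega_n^2\,n_{\hat u,\hat v}/\sigma^2=(1+o_P(1))2^de^{L_d}.
\]
By Theorem \ref{thm:main}, $\D_d^\mp/d\to_p\mp1$ and $\frac12d\log d\cdot\D_d\rightsquigarrow\Lambda$. All the claims now follow from Slutsky's lemma.\qed

\end{document}
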